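# A counting proof of the price-of-anarchy and pseudo-approximation bounds for nonatomic congestion games

Claude

*Autonomous unpublished manuscript*

### Abstract

Correa, Schulz and Stier-Moses (2008) bounded the inefficiency of equilibria in nonatomic congestion games with nonseparable, nonlinear costs in terms of a parameter $\beta$ of the cost class. An equilibrium costs at most $1/(1-\beta)$ times the optimum if $\beta<1$, and no more than an optimum for $1+\beta$ times as many players. We derive both statements from a single one-line calculation, valid for all nonnegative cost functions with finite $\beta$. It starts from the definition of equilibrium and uses no cited result, auxiliary lemma or rescaling. The two estimates in the calculation are known. The simplification, a modest one, comes from combining them so that neither bound needs an argument of its own.

*JEL classification:* C02; C61; C72

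*Keywords:* Nonatomic games; Congestion games; Wardrop equilibrium; Price of anarchy; Resource augmentation

## 1. Introduction

In a nonatomic congestion game (Schmeidler, 1973; Roughgarden and Tardos, 2004), a continuum of players shares resources whose costs depend on how heavily they are used. Road traffic is the standard example (Wardrop, 1952): the resources are streets, the strategies are routes, and in equilibrium no driver has a faster route available.

There are two common ways to quantify what is lost by leaving the players to themselves. The price of anarchy (Koutsoupias and Papadimitriou, 1999) compares the cost of an equilibrium with the optimal cost. A pseudo-approximation bound compares it with the optimal cost of serving a larger population. Roughgarden and Tardos (2002) proved bounds of both kinds for selfish routing. More general costs were treated by Roughgarden (2003), Chau and Sim (2003), Correa et al. (2004), and Perakis (2007). The main theorem of Correa et al. (2008, Theorem 4.2) expresses both bounds through one parameter $\beta$, for continuous, monotone costs that need not be separable.

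Their proof is already short, and it is the simplest earlier proof of the full theorem that we know. It quotes the variational inequality satisfied by equilibria, proves a lemma about $\beta$, and combines the two to bound the price of anarchy. A second argument, which scales the larger population down to a feasible one, gives the pseudo-approximation bound. Lazar et al. (2017) follow the same steps for certain nonmonotone costs. For separable costs there is also a proof by linear programming duality (Nguyen, 2017), and for separable polynomials one by Jensen's inequality (Cheng and Jiang, 2026, Remark 3.5).

In this note, we obtain both parts at once by adding up what the players of another population save relative to the equilibrium costs. If $x$ is an equilibrium, $y$ serves $t$ times as many players of each type, and $\beta$ is finite, the count shows that the social cost $C$ satisfies
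$$C(y)\ \ge\ (t-\beta)\,C(x).$$
The two bounds are the cases $t=1$ and $t=1+\beta$.

The ingredients belong to earlier work. Counting an enlarged population at the equilibrium costs is the idea behind the bound $C(y)\ge(t-1)C(x)$ of Roughgarden and Tardos (2002) for separable, nondecreasing costs; see Roughgarden (2020, Section 3.4). For $t=1$, that count is the folklore proof of the variational inequality (e.g., Cheng and Jiang, 2026, Lemma 2.2). The parameter $\beta$ and its use to control savings are due to Correa et al. (2004, 2008). Their scaling argument could also be run with a general $t$, so we claim no priority for the displayed inequality. Nor do we improve on their proof of the price-of-anarchy bound alone, if the variational inequality is granted. What we offer is a shorter, self-contained proof of the whole theorem.

Section 2 fixes the model, and Section 3 illustrates the count for affine, separable costs. Section 4, which does not depend on Section 3, proves the main theorem and then treats separable costs, limited congestion and tightness. Section 5 closes with some remarks.

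## 2. Nonatomic congestion games

Let $A$ be a finite set of resources. There are $k$ player types, and type $i$ has mass $n_i>0$ and a finite, nonempty set $\mathcal S_i$ of strategies. The sets $\mathcal S_i$ are regarded as disjoint, with union $\mathcal S$. A strategy $S$ is a set of resources. It consumes resource $a$ at rate $r_{a,S}\ge0$, where $r_{a,S}=0$ for $a\notin S$.

A strategy distribution is a nonnegative vector $y=(y_S)_{S\in\mathcal S}$. We also write $y$ for its vector of utilization rates $y_a:=\sum_S r_{a,S}\,y_S$. For $t>0$, let $X_t$ be the set of distributions with $\sum_{S\in\mathcal S_i}y_S=t\,n_i$ for every $i$. The feasible distributions of the game itself form $X:=X_1$.

A cost function is a map $c:\mathbb R^A_{\ge0}\to\mathbb R^A_{\ge0}$. It is separable if each $c_a(x)$ depends only on $x_a$. Under $x$, strategy $S$ costs $c_S(x):=\sum_a r_{a,S}\,c_a(x)$. Exchanging the order of summation gives, for all distributions $x$ and $y$,
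$$\sum_{S\in\mathcal S}c_S(x)\,y_S=\langle c(x),y\rangle. \tag{1}$$
The social cost of $y$ is $C(y):=\sum_S c_S(y)\,y_S=\langle c(y),y\rangle$, and a social optimum minimizes it over $X$.

A distribution $x\in X$ is an equilibrium if every player of type $i$ pays $\ell_i:=\min_{S\in\mathcal S_i}c_S(x)$. In that case,
$$C(x)=\sum_{i=1}^k n_i\,\ell_i. \tag{2}$$
Our statements apply to any equilibrium and optimum that exist, so we need no continuity assumption.

## 3. A counting proof for affine and separable cost functions

Suppose in this section that $c_a(x)=q_ax_a+b_a$ with $q_a,b_a\ge0$.

**Theorem 3.1.** *Let $x$ be an equilibrium of a game with such costs. Then $C(y)\ge(t-\frac14)\,C(x)$ for all $t>0$ and $y\in X_t$.*

**Proof.** If the players of $y$ were charged the equilibrium costs $c_S(x)$, each player of type $i$ would pay at least $\ell_i$. By (2), they would pay at least $t\,C(x)$ in total. Hence, by (1),
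$$t\,C(x)-C(y)\le\langle c(x)-c(y),y\rangle=\sum_a q_a(x_a-y_a)\,y_a\le\frac14\sum_a q_ax_a^2\le\frac14\,C(x),$$
where the middle inequality is $q_a(y_a-x_a/2)^2\ge0$. $\square$

For $t=1$, this is the $4/3$ bound of Roughgarden and Tardos (2002, 2004). For $t=5/4$, it is Corollary 3.2 of Correa et al. (2008), who attribute the routing case to Chakrabarty (2004).

## 4. Nonseparable and nonlinear cost functions

For a class $\mathcal C$ of cost functions, let $\beta(\mathcal C)$ be the least $\beta\ge0$ such that
$$\langle c(v)-c(y),\,y\rangle\le\beta\,\langle c(v),v\rangle\qquad\text{for all }c\in\mathcal C,\ v\in X,\ y\in\mathbb R^A_{\ge0}, \tag{3}$$
and let $\beta(\mathcal C)=\infty$ if there is none.

This is the definition of Correa et al. (2008) with the denominator cleared. They assume that $c$ is monotone, that is, $\langle c(v)-c(y),v-y\rangle\ge0$ for all $v,y\ge0$. Then
$$\langle c(v)-c(y),y\rangle\le\langle c(v)-c(y),v\rangle\le\langle c(v),v\rangle.$$
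So in their setting $\beta(\mathcal C)\le1$, and points with $\langle c(v),v\rangle=0$ impose no condition in (3). The next statement therefore contains their Theorem 4.2 in full.

**Theorem 4.1.** *Let $x$ be an equilibrium of a nonatomic congestion game whose cost function belongs to a class $\mathcal C$ with $\beta:=\beta(\mathcal C)<\infty$. Then*
$$C(y)\ge(t-\beta)\,C(x)\qquad\text{for all }t>0\text{ and }y\in X_t.$$
*In particular:*

- (a) *If $\beta<1$ and $x^{\mathrm{OPT}}$ is a social optimum, then $C(x)\le(1-\beta)^{-1}C(x^{\mathrm{OPT}})$.*
- (b) *If $y^{\mathrm{OPT}}$ is a social optimum for $1+\beta$ times as many players of each type, then $C(x)\le C(y^{\mathrm{OPT}})$.*

**Proof.** The distribution $y$ has $t\,n_i$ players of type $i$, and $\ell_i\le c_S(x)$ for all $S\in\mathcal S_i$. Using (2), (1) and (3) in turn,
$$t\,C(x)-C(y)=\sum_{i=1}^k\sum_{S\in\mathcal S_i}\bigl(\ell_i-c_S(y)\bigr)\,y_S\ \le\ \langle c(x)-c(y),\,y\rangle\ \le\ \beta\,C(x). \tag{4}$$
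Take $t=1$ for (a) and $t=1+\beta$ for (b). $\square$

In words, a player of $y$ can pay less than the equilibrium cost of her type only if her strategy has become cheaper, and all such price changes together are worth at most $\beta\,C(x)$. This reasoning does not depend on the size of the population, which is why (b) needs no separate treatment.

To apply the theorem, one bounds $\beta(\mathcal C)$. The remaining calculations are not part of the proof above. We include them so that the familiar numerical bounds can be checked here as well.

Consider first cost functions $c(x)=Qx+b$ with $Q$ symmetric and positive semidefinite and $b\ge0$. Completing the square gives
$$\langle c(v)-c(y),y\rangle=\tfrac14\langle Qv,v\rangle-\bigl\langle Q(y-\tfrac v2),\,y-\tfrac v2\bigr\rangle\le\tfrac14\langle c(v),v\rangle.$$
Thus $\beta\le1/4$, and Theorem 3.1 extends to this class. For $t=1$, this is a result of Chau and Sim (2003).

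### 4.1. Separable cost functions

Let each $c_a$ be a nondecreasing function of $x_a$ alone. The left side of (3) is the sum of the terms $(c_a(v_a)-c_a(y_a))\,y_a$. A term with $y_a\ge v_a$ is nonpositive, and every other term is at most $c_a(v_a)v_a$. Hence $\beta\le1$, and Theorem 4.1 returns the bound $C(y)\ge(t-1)C(x)$ of Roughgarden and Tardos.

Suppose further that each $c_a$ is a polynomial of degree at most $d\ge1$ with nonnegative coefficients. We argue as in Correa et al. (2004). If $y_a=\theta v_a$ with $0\le\theta\le1$, then $c_a(y_a)\ge\theta^dc_a(v_a)$, so the term for $a$ is at most $\theta(1-\theta^d)\,c_a(v_a)v_a$. The factor $\theta(1-\theta^d)$ is largest at $\theta=(d+1)^{-1/d}$, which gives
$$\beta\le d\,(d+1)^{-1-1/d}.$$

### 4.2. Cost functions with limited congestion effects

The refinement for large fixed costs (Correa et al., 2008, Theorem 4.5) changes only the last step of (4).

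**Corollary 4.2.** *Let $\beta:=\beta(\mathcal C)<\infty$, and suppose that $c-c(0)\in\mathcal C$ for all $c\in\mathcal C$. Let $x$ be an equilibrium of a game with cost function $c\in\mathcal C$ such that $c(0)\ge\eta\,c(x)$, where $0\le\eta<1$. Then all conclusions of Theorem 4.1 hold with $(1-\eta)\beta$ in place of $\beta$.*

**Proof.** Subtracting $c(0)$ does not change $c(x)-c(y)$. Applying (3) to $c-c(0)$ therefore yields
$$\langle c(x)-c(y),y\rangle\le\beta\,\langle c(x)-c(0),x\rangle\le(1-\eta)\beta\,C(x).$$
Use this as the last inequality in (4). $\square$

### 4.3. Tightness of the two estimates

Each of the two inequalities in (4) can be recovered from the conclusion of the theorem. For the first, freeze the resource costs at the values $c(x)$. Then $x$ is still an equilibrium, and constant costs have $\beta=0$. For the frozen game, the theorem says that $\langle c(x),y\rangle\ge t\,C(x)$, which is the first inequality.

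For the second, we adapt to nonseparable costs the two-link example of Correa et al. (2008, Fig. 5), which goes back to Pigou (1920).

**Proposition 4.3.** *Let $c$ be a cost function on $A$, and let $v,z\ge0$ satisfy $\ell:=\langle c(v),v\rangle>0$ and $s:=\langle c(v),z\rangle/\ell>0$. Add to $A$ one resource of constant cost $\ell$. On these resources there is a single-type game with an equilibrium $x$ of cost $\ell$ such that, for every $t\ge s$, some $y\in X_t$ satisfies*
$$t\,C(x)-C(y)=\langle c(v)-c(z),z\rangle.$$

**Proof.** Call the new resource $e$, and give one unit of players three strategies:

1. The set $A$, with rates $v$.
2. The set $A\cup\{e\}$, with rates $z/s$ on $A$ and $0$ on $e$.
3. The set $\{e\}$, with rate $1$.

If all players choose the first strategy, each strategy costs $\ell$. This is the equilibrium $x$. Let $y$ put mass $s$ on the second strategy and $t-s$ on the third. Its utilization vector on $A$ is $z$, so
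$$C(y)=\langle c(z),z\rangle+(t-s)\ell=t\ell-\langle c(v)-c(z),z\rangle.\qquad\square$$

The left side of (3) can be positive only if $\langle c(v),y\rangle>0$. So, for a class with finite $\beta(\mathcal C)$, no smaller constant makes the inequality of Theorem 4.1 hold for all $t$, once a resource of constant cost may be added.

For separable, nondecreasing costs, replacing each $z_a$ by $\min\{z_a,v_a\}$ does not decrease $\langle c(v)-c(z),z\rangle$ and ensures $s\le1$. The constant is then best possible for each $t\ge1$ separately. For nonseparable costs $s$ may exceed $1$, and we do not claim that (a) and (b) are tight for every class.

## 5. Discussion and concluding remarks

The count does not require the types to grow at a common rate. If $y$ has an arbitrary mass $m_i\ge0$ of type $i$, the calculation (4) gives, under the hypotheses of Theorem 4.1,
$$C(y)\ge\sum_{i=1}^k m_i\ell_i-\beta\,C(x).$$
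Thus the conclusion of (b) holds whenever the added players, charged at the equilibrium costs of their types, would pay at least $\beta\,C(x)$. They may all be of one type.

Keeping $t$ explicit also clarifies the situation for the maximum cost $L(y)$ of a strategy used by $y$. With a single type of mass $n$, we have $C(x)=nL(x)$ and $C(y)\le tnL(y)$ for $y\in X_t$. Theorem 4.1 then yields $L(y)\ge(1-\beta/t)L(x)$.

The stronger claim that $L(y)\ge L(x)$ for $t=1+\beta$, which is the case $\eta=0$ of Corollary 5.1(b) in Correa et al. (2008), fails in the network of Braess (1968). Let arcs $(1,2)$ and $(3,4)$ have cost equal to their load, let $(1,3)$ and $(2,4)$ have cost $1$, and let $(2,3)$ have cost $0$. The class of separable, affine costs has $\beta=1/4$. One unit of flow on the path $1,2,3,4$ is an equilibrium with $L=2$. Yet $5/4$ units split evenly between the other two paths have $L=13/8$. Their Theorems 4.2 and 4.5 are not affected.

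Finally, our proof uses that no strategy of type $i$ is cheaper than $\ell_i$. This can fail when capacities or other side constraints make a cheap strategy unavailable. For that extension of the model, the variational inequality remains the appropriate starting point (Correa et al., 2004).

## References

- Braess, D., 1968. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 258–268.
- Chakrabarty, D., 2004. Improved bicriteria results for the selfish routing problem. Unpublished manuscript, as cited in Correa et al. (2008).
- Chau, C.K., Sim, K.M., 2003. The price of anarchy for non-atomic congestion games with symmetric cost maps and elastic demands. *Operations Res. Lett.* 31, 327–334.
- Cheng, Y., Jiang, T., 2026. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.
- Correa, J.R., Schulz, A.S., Stier-Moses, N.E., 2004. Selfish routing in capacitated networks. *Math. Operations Res.* 29, 961–976.
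- Correa, J.R., Schulz, A.S., Stier-Moses, N.E., 2008. A geometric approach to the price of anarchy in nonatomic congestion games. *Games Econ. Behav.* 64, 457–469.
- Koutsoupias, E., Papadimitriou, C.H., 1999. Worst-case equilibria. In: *Proceedings of the 16th STACS*. Lecture Notes in Comput. Sci., vol. 1563. Springer, pp. 404–413.
- Lazar, D.A., Coogan, S., Pedarsani, R., 2017. The price of anarchy for transportation networks with mixed autonomy. arXiv:1710.07867.
- Nguyen, K.T., 2017. Game efficiency through linear programming duality. arXiv:1708.06499.
- Perakis, G., 2007. The "price of anarchy" under nonlinear and asymmetric costs. *Math. Operations Res.* 32, 614–628.
- Pigou, A.C., 1920. *The Economics of Welfare*. Macmillan, London.
- Roughgarden, T., 2003. The price of anarchy is independent of the network topology. *J. Computer System Sci.* 67, 341–364.
- Roughgarden, T., 2020. Resource augmentation. In: *Beyond the Worst-Case Analysis of Algorithms*, Chapter 4. arXiv:2007.13234.
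- Roughgarden, T., Tardos, É., 2002. How bad is selfish routing? *J. ACM* 49, 236–259.
- Roughgarden, T., Tardos, É., 2004. Bounding the inefficiency of equilibria in nonatomic congestion games. *Games Econ. Behav.* 47, 389–403.
- Schmeidler, D., 1973. Equilibrium points of nonatomic games. *J. Stat. Phys.* 7, 295–300.
- Wardrop, J.G., 1952. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers II* (1), 325–378.
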